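# Noise Makes the Fourier Method Nearly Optimal for Every Junta

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost of learning a junta from uniformly distributed examples with attribute and classification noise is studied function by function. For a Boolean function $h$ of $d=O(\log n)$ variables hidden among $n$ attributes, the Fourier method needs time $n^{L+O(1)}$ at constant noise rates, where $L$ is the *leap* of $h$. Matching lower bounds for general $h$ have been known only for restricted algorithms, such as those using statistical queries.

It is shown that a substantially faster algorithm of any kind, for any $h$, recovers the secret key of a lattice-based homomorphic encryption scheme. Assuming exponential hardness of circular Module-LWE, this gives two lower bounds. Firstly, every function of leap $\Omega(d)$ requires time $n^{\Omega(d/(\log\log n)^2)-1}$ at *all* positive constant noise rates. Secondly, every function of leap $L$ requires time $n^{\Omega(L/\log\log n)-1}$ once the noise exceeds an explicit level, at which the Fourier method still works. Both bounds hold even if $h$ is known and only a single suitable relevant variable has to be found.

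**Keywords:** juntas, attribute noise, Fourier analysis, leap complexity, learning with errors, circular security

## 1 Introduction

A $d$-junta is a Boolean function of $n$ attributes that depends on only $d$ of them. Without noise, two quite different tools find these attributes from random examples: estimating Fourier coefficients and solving linear equations over GF(2) (see Mossel, O'Donnell, and Servedio [19]). Arpe [4] showed that the first tool tolerates attribute and classification noise. He asked whether noisy juntas can be learned as efficiently as noise-free ones, and he expected lower bounds under hardness assumptions. We ask this question for each function separately: is there any junta for which, in the presence of noise, some algorithm does much better than the Fourier method?

The cost of that method is well understood. Arpe's algorithm needs about $n^s$ steps if each relevant variable occurs in a nonzero Fourier coefficient of size at most $s$. If variables that have already been found are reused, then $s$ drops to the *leap* $L$ of Abbe, Boix-Adserà, and Misiakiewicz [1]. This is the number of new variables that have to be guessed at once. Joshi, Misiakiewicz, and Srebro [16], extending [1], proved that $n^L$ is the statistical query complexity of each fixed function. Valiant [22] lowered the exponent for noisy juntas by a constant factor using fast matrix multiplication.

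Statistical query bounds leave our question open. Gaussian elimination beats them in the noise-free case. Moreover, the general principle that bounded independence together with noise defeats all efficient algorithms has counterexamples (see Holmgren and Wein [15] and Buhai et al. [9]).

Known reductions cover special cases only. Feldman et al. [12] reduce juntas *to* sparse noisy parities. The converse is immediate for a function that is the exclusive or of a long parity and a function of other variables. A general function, however, consists of exponentially many overlapping parities with related secrets. Applebaum, Barak, and Wigderson [2] and Vardi [23] proved hardness for specially designed juntas under specially designed distributions.

Our main contribution is a reduction that works for **every** function under the **uniform** distribution. Let $h$ have $d=O(\log n)$ variables and leap $L$. Assume that key recovery for circular Module-LWE takes exponential time (Hypothesis 2.1). We prove the following.

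- If $L=\Omega(d)$, then for all constant attribute and classification noise rates in $(0,1/2)$, however small, learning $h$ requires time $n^{\Omega(d/(\log\log n)^2)-O(1)}$ (Theorem 5.1). This covers every nonconstant function that is correlation immune of order $\Omega(d)$.
- For arbitrary $L$, the lower bound is $n^{\Omega(L/\log\log n)-O(1)}$ at a noise level where the Fourier method runs in time $n^{L+O(1)}$ (Theorem 6.1).

Thus the leap determines the exponent of noise-tolerant learning up to a factor $O(\log\log n)$. Some noise is necessary, since parities have leap $d$. Some hardness assumption is necessary as well, unless one proves $\mathrm P\ne\mathrm{NP}$. Ours belongs to the family of circular security assumptions on which fully homomorphic encryption rests. It is not known to follow from plain LWE.

Two problems have to be solved. The first is to obtain uniform attributes. Following Vardi [23], we cut the secret key into short shares and make a table with one entry for each possible value of a share. Decryption then reads only a few entries. But these tables are linear functions and hence far from uniform. We add a random mask to every table and homomorphically compute an encryption of the mask entries selected by the key itself. The result is a family of *exactly uniform* tables together with a noisy hint about the selected entries.

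The second problem is to turn this hint into a label whose distribution is exactly that of a prescribed noisy function. Over a polynomial ring, the hint leaves only $2^{\varepsilon d}$ candidates for the selected bits. Attribute noise makes the expected label almost constant outside an exponentially small set, so the candidates rarely include two points of that set. This gives a nearly correct rule for the label. The remaining error can be removed exactly because the low Fourier levels vanish.

Our proofs borrow several tools from homomorphic encryption: relinearization [8], evaluation of branching programs [10], circuit privacy [6], decryption from shares of a key [11], packed secret sharing [13], and Chinese remainder packing [21]. We prove the versions that we need.

Section 2 presents the learning model and the hypothesis, and Section 3 reviews the upper bound. The uniform tables are constructed in Section 4. Sections 5 and 6 contain the two lower bounds.

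## 2 Preliminaries

For $I\subseteq[n]$, let $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$. For $f:\{0,1\}^n\to\mathbb R$, let $\hat f(I)=\mathbb E[f\chi_I]$ and $\|f\|_2^2=\mathbb E[f^2]$, both under the uniform distribution. Logarithms are binary.

A *template* is a function $h:\{0,1\}^d\to\{-1,+1\}$ that depends on all its $d\ge1$ variables. A *placement* is an injective map $J:[d]\to[n]$. It defines the concept $f(x)=h(x_{J(1)},\dots,x_{J(d)})$.

A *noisy example* is obtained from $(x,f(x))$, with $x$ uniform, by flipping each attribute with probability $p$ and the label with probability $\eta$, all independently. The rates $p,\eta\in[0,1/2)$ are known. Put $\gamma_a=1-2p$ and $\gamma_b=1-2\eta$. In a noisy example $(x,y)$, the vector $x$ is uniform and
$$\mathbb E[y\mid x]=\gamma_b\sum_I\gamma_a^{|I|}\hat f(I)\chi_I(x).\tag{1}$$

Our lower bounds allow algorithms to be randomized and non-uniform, so they may depend on $h$ and $n$ arbitrarily. We treat coins with efficiently computable bias as exact. Computing each bias to logarithmically many bits in the running time changes success probabilities by $o(1)$.

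Next we describe the cryptographic problem. Let $N$ be a power of two, $q\equiv1\pmod{2N}$ a prime, and $R_q=\mathbb Z_q[X]/(X^N+1)$. A *key* is a vector $\mathbf s\in R_q^\ell$, and its *dimension* is $\lambda=N\ell$. An *encryption* of $\mu\in R_q$ is a pair
$$(\mathbf a,\ \langle\mathbf a,\mathbf s\rangle+\mu+e).$$
Here $\mathbf a\in R_q^\ell$ is uniform. The $N$ coefficients of $e$ are drawn independently from the centered binomial distribution $\mathcal E$ on $\{-\lambda^2,\dots,\lambda^2\}$. This is Module-LWE encryption [7], and for $N=1$ it is LWE encryption [20]. Any other known symmetric error distribution with polynomially bounded support would serve our proofs equally well.

Let $D=\lceil\log q\rceil$ and $\Lambda=\lambda D$. Let $\sigma_1,\dots,\sigma_\Lambda$ be the binary digits of the coefficients of $\mathbf s$, and put $\sigma_0=1$. A *circular sample* consists of independent encryptions of the elements
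$$2^\nu X^j\sigma_i\sigma_{i'}\qquad(0\le\nu<D,\quad 0\le j<N,\quad 0\le i,i'\le\Lambda).$$
There are $M_0=(\Lambda+1)^2ND$ of them.

**Hypothesis 2.1 (exponential hardness of circular Module-LWE)** *For every constant $c$ there is $\delta>0$ such that the following holds for all sufficiently large $\lambda$ and all parameters as above with $q\le\lambda^c$. Every circuit that recovers a uniformly random key from independent circular samples with probability at least $1/2$ has size at least $2^{\delta\lambda}$.*

A circular sample is a relinearization key [8] encrypted under the key that it describes. As is usual for key-dependent messages [5], the attacker may see many fresh samples. We require only that the key cannot be recovered, and only for this fixed list of quadratic messages.

Security for affine functions of the key follows from LWE [3], whereas the quadratic case is an additional assumption (see Micciancio and Vaikuntanathan [18]). The best attacks known to us take time $2^{\Theta(\lambda)}$ and make no use of the circularity. Our reductions are unconditional and work for every key. From now on $\mathbf s$ is fixed.

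## 3 Learning Juntas—A Review of the Upper Bound

**Definition 3.1** The *leap* of a template $h$ is
$$L=\max_{U\subsetneq[d]}\ \min\{\,|I\setminus U| : \hat h(I)\ne0,\ I\not\subseteq U\,\}.$$
We fix a set $U$ attaining the maximum and put $V=[d]\setminus U$.

Equivalently, $L$ is the least number such that $[d]$ can be covered by a sequence of sets with nonzero coefficients, each adding at most $L$ new variables. This is the form used in [1, 16]. The following bound combines their strategy with the estimates of [4].

**Proposition 3.2** *Templates of leap at most $L$ can be learned exactly, with probability $0.99$, from $\mathrm{poly}(\log n,2^d,\gamma_a^{-d},\gamma_b^{-1})$ noisy examples in time $n^L\cdot\mathrm{poly}(n,2^d,\gamma_a^{-d},\gamma_b^{-1})$.*

*Proof.* Each $\hat f(I)$ is a multiple of $2^{-d}$. By (1) and Hoeffding's inequality, one sample of the stated size determines all $\hat f(I)$ with $|I|\le d$ by rounding. Start with $R=\emptyset$. Repeatedly inspect all such $I$ with $|I\setminus R|\le L$, and add to $R$ the elements of those with $\hat f(I)\neq0$. By Definition 3.1, $R$ grows until it contains all relevant variables. The Fourier expansion over $R$ then gives $f$. □

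We prove lower bounds for a much easier task.

**Definition 3.3** An algorithm *locates* $h$ if, for every placement $J$, it outputs an element of $J(V)$ with probability at least $1/(4d)$, given noisy examples.

Let $f_U$ be the conditional expectation of $f$ given the attributes in $J(U)$.

**Lemma 3.4** *Suppose that for every placement, an algorithm with running time $T$ outputs with probability at least $1/2$ a circuit $H:\{0,1\}^n\to\{-1,+1\}$ with $\mathbb E[H\cdot(f-f_U)]\ge\varepsilon$. Then $h$ can be located in time $T\cdot\mathrm{poly}(n,2^d,1/\varepsilon,\gamma_a^{-d},\gamma_b^{-1})$.*

*Proof.* Since $\sum_I|\hat f(I)|\le2^{d/2}$, some $I\not\subseteq J(U)$ has $\hat f(I)\ne0$ and $|\hat H(I)|\ge\varepsilon2^{-d/2}$. The Goldreich–Levin algorithm [14] produces, with high probability, a list containing all coefficients of $H$ of this magnitude. It uses $\mathrm{poly}(n,2^d,1/\varepsilon)$ evaluations and steps. Keep the listed sets with $|I|\le d$ and $\hat f(I)\ne0$, tested as in Proposition 3.2. Their union lies in $J([d])$ and meets $J(V)$. Output a random element of it. □

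The lemma applies to exact learning with $\varepsilon=4^{-d}$. It also applies to any hypothesis whose accuracy exceeds that of the best function of $J(U)$ by $\varepsilon/2$. Hence our bounds cover improper and weak learning.

For $\xi\in\{0,1\}^U$, let $h_\xi:\{0,1\}^V\to\{-1,+1\}$ be the restriction of $h$, and define
$$G_\xi=\gamma_b\sum_{I\subseteq V}\gamma_a^{|I|}\,\widehat{h_\xi}(I)\,\chi_I.$$
This is the expected label, given the noise-free values $\xi$ on $U$ and the noisy values on $V$. The choice of $U$ and Parseval's identity give
$$|G_\xi|\le\gamma_b,\qquad \widehat{G_\xi}(I)=0\ \text{ for }0<|I|<L,\qquad\|G_\xi-\mathbb E G_\xi\|_2\le\gamma_a^L.\tag{2}$$

## 4 From Ciphertexts to Uniform Attributes

### 4.1 Linearization with a Fixed Error Distribution

Let $Y_1,\dots,Y_\Lambda$ be formal variables, and put $Y_0=1$. Write $\mathbf s(Y)$ for the linear expression that assembles a key from its digits, so that $\mathbf s(\sigma)=\mathbf s$. Let $\mathcal E_M$ be the distribution of a polynomial of degree less than $N$ whose coefficients are independent sums of $M$ draws from $\mathcal E$.

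**Lemma 4.1** *Given a polynomial $Q\in R_q[Y]$ of degree at most two and a fresh circular sample, one can efficiently compute $(\mathbf a,c)$ such that*
$$c-\langle\mathbf a,\mathbf s\rangle=Q(\sigma)+e.$$
*The joint distribution of $(\mathbf a,e)$ does not depend on $Q$, and $e\sim\mathcal E_{M_0}$.*

*Proof.* Write $Q=\sum_{i,i',j}Q_{ii'j}X^jY_iY_{i'}$ with $Q_{ii'j}\in\mathbb Z_q$, including all zero coefficients. The sums $\sum_{\nu<D}\pm2^\nu$ run through $2^D\ge q$ consecutive odd integers. As $q$ is odd, they represent all residues modulo $q$.

Express each $Q_{ii'j}$ in this way, and add all $M_0$ encryptions of the sample with the resulting signs. The messages add up to $Q(\sigma)$. The vectors and errors of the encryptions are independent and symmetrically distributed, so the signs do not affect the distribution of their sum. □

We write $\mathrm{Lin}(Q)$ for the affine polynomial $c-\langle\mathbf a,\mathbf s(Y)\rangle$.

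### 4.2 Uniform Tables with a Hint

**Lemma 4.2** *Let $H_1,\dots,H_r:R_q^\ell\to\mathbb Z_q^k$ be $\mathbb Z_q$-linear maps, and let $\omega_1,\dots,\omega_r\in R_q$. Suppose that for each $\mathbf a\in R_q^\ell$ there are $\beta_1,\dots,\beta_r\in\mathbb Z_q^k$ such that*
$$\langle\mathbf a,\mathbf s'\rangle=\sum_{i=1}^r(\beta_i\cdot H_i\mathbf s')\,\omega_i\qquad\text{for all }\mathbf s'\in R_q^\ell.\tag{3}$$
*Put $u_i=H_i\mathbf s$ and $M=r\Lambda M_0$. From fresh circular samples, one can generate in time $\mathrm{poly}(r,q^k,\lambda)$ tables $z_1,\dots,z_r:\mathbb Z_q^k\to\mathbb Z_q$ and an element*
$$c=\sum_{i=1}^r z_i(u_i)\,\omega_i+E.$$
*All table entries are independent and uniform, and $E\sim\mathcal E_M$ is independent of the tables.*

We call $u_i$ the $i$-th *share* of the key. Note that $M$ is even, because $\Lambda(\Lambda+1)$ divides it.

*Proof.* Choose independent uniformly random functions $\mu_i:\mathbb Z_q^k\to\mathbb Z_q$, the *masks*. Fix $i$, and write $u_i=\sum_{j=1}^\Lambda\sigma_jg_j$ with known vectors $g_j\in\mathbb Z_q^k$. For all $u\in\mathbb Z_q^k$ and $j=\Lambda,\dots,1$, define affine polynomials by
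$$F_{\Lambda,u}=\mu_i(u)\,\omega_i,\qquad F_{j-1,u}=\mathrm{Lin}\big((1-Y_j)F_{j,u}+Y_jF_{j,u+g_j}\big).$$
Each call of Lin uses a fresh circular sample.

The value $F_{j-1,u}(\sigma)$ equals $F_{j,u+\sigma_jg_j}(\sigma)$ plus the error of one call. Hence $F_{0,0}(\sigma)$ equals $\mu_i(u_i)\omega_i$ plus the errors of $\Lambda$ calls. Which calls these are depends on $\mathbf s$, but not on the masks.

Adding the polynomials $F_{0,0}$ for $i=1,\dots,r$, we obtain $(\mathbf a,c)$ with
$$c=\langle\mathbf a,\mathbf s\rangle+\sum_i\mu_i(u_i)\,\omega_i+E.$$
By Lemma 4.1, the vector and error of each call have a fixed joint distribution, conditionally on the masks and on all earlier calls. So these pairs are independent of one another and of the masks. It follows that $(\mathbf a,E)$ is independent of the masks, and that $E\sim\mathcal E_M$.

Compute $\beta_1,\dots,\beta_r$ from $\mathbf a$ by solving the linear system (3). Put $z_i(u)=\mu_i(u)+\beta_i\cdot u$. This gives the formula for $c$. Conditionally on any value of $(\mathbf a,E)$, the tables are fixed translates of the masks and are therefore uniform. □

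### 4.3 Recovering a Share

Suppose that each variable $i\in V$ is assigned an unknown vector $u_i\in\mathbb Z_q^k$, where repetitions are allowed. A *simulator* for $G:\{0,1\}^V\to[-1,1]$ outputs independent uniform bits $x_i(u)$, for $i\in V$ and $u\in\mathbb Z_q^k$, and a label $y\in\{-1,+1\}$ such that
$$\mathbb E[y\mid\text{all bits}]=G\big((x_i(u_i))_{i\in V}\big).$$
Different calls are independent.

**Lemma 4.3** *Let $n\ge\max\{dq^k,9d^2\}$, and let $\mathcal A$ locate $h$ in time $T$. There is a variable $i^*\in V$, not depending on the vectors $u_i$, with the following property. Given simulators for all $G_\xi$, one can compute $u_{i^*}$ with probability at least $1-1/n$ using $T\cdot\mathrm{poly}(n)$ steps and simulator calls.*

*Proof.* To generate an example, draw $\xi\in\{0,1\}^U$ uniformly and call the simulator for $G_\xi$. The attributes are a noisy copy of $\xi$, all bits $x_i(u)$, and enough fresh uniform bits to reach length $n$. The label is that of the simulator. This is exactly a noisy example for a placement $J$ that sends each $i\in V$ to the attribute $x_i(u_i)$.

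Run $\mathcal A$ after renaming the attributes by a uniformly random permutation, and translate its answer back. The placement seen by $\mathcal A$ is uniformly random. So the probability of the answer $J(i)$ does not depend on $J$, and it is at least $1/(4d^2)$ for some $i^*\in V$. All irrelevant attributes are equally likely answers. Each therefore has probability at most $1/(n-d)\le1/(8d^2)$.

Repeat this $O(d^4\log n)$ times. Among the attributes $x_{i^*}(u)$, only the one with $u=u_{i^*}$ is relevant. By Hoeffding's inequality, it is the most frequent answer among them with probability at least $1-1/n$. □

## 5 Lower Bounds—Arbitrarily Small Noise Rates

**Theorem 5.1** *Assume Hypothesis 2.1. For all constants $C,\alpha>0$ and $p,\eta\in(0,1/2)$ there is $c>0$ such that the following holds for all sufficiently large $n$. Let $h$ be any template with $d\le C\log n$ variables and leap $L\ge\alpha d$. Then locating $h$ at noise rates $p,\eta$ requires time at least*
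$$n^{\,c\,d/(\log\log n)^2-1}.$$

Before we prove the theorem, we examine the error in the hint and construct the labels.

### 5.1 The Error in the Hint

The polynomial $X^N+1$ has $N$ distinct roots $\zeta_1,\dots,\zeta_N$ in $\mathbb Z_q$. Evaluation at these roots is a ring isomorphism $R_q\to\mathbb Z_q^N$.

**Lemma 5.2** *Let $M$ be even, $E\sim\mathcal E_M$, and $w=(E(\zeta_i))_{i\in[N]}$. Let $S$ be the support of $w$. Put $B=M\lambda^2$ and $m=(2NB+1)^N$. Then:*

*(a) $|S|\le m$, $\ 3^N\le m$, and $\mathbb P[w=0]\ge1/m$.*

*(b) If two distinct vectors of $S$ agree in $r$ coordinates, then $q^r\le m$.*

*Proof.* The coefficients of $E$ lie in $[-B,B]$, so $|S|\le m$. Clearly $3^N\le m$. Each coefficient is the sum of two independent copies of a symmetric variable $Z$ with at most $B+1$ values. It vanishes with probability $\sum_j\mathbb P[Z=j]^2\ge1/(B+1)$. This proves (a).

For (b), the difference of the two vectors comes from a nonzero integer polynomial $e$ of degree less than $N$ with coefficients in $[-2B,2B]$. Consider multiplication by $e$ on $\mathbb Z[X]/(X^N+1)$. Its determinant is the product of the values of $e$ at the complex roots of $X^N+1$. It is nonzero because $X^N+1$ is irreducible over $\mathbb Q$, and its absolute value is at most $(2NB)^N$. Modulo $q$, the map has a kernel of dimension $r$. By the Smith normal form, $q^r$ divides the determinant. □

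### 5.2 Constructing the Labels

Let $2^b\le q$. Fix a map $\psi:\mathbb Z_q\to\{0,1\}^b\cup\{\bot\}$ under which each string has exactly $\lfloor q/2^b\rfloor$ preimages. To *round* $z\in\mathbb Z_q$ means to output $\psi(z)$, or a fresh uniform string if $\psi(z)=\bot$. Rounding a uniform element gives a uniform string. We apply $\psi$ to vectors coordinatewise.

Consider the following experiment. Draw $w$ as in Lemma 5.2. Independently, draw uniform $z\in\mathbb Z_q^N$ and uniform $\rho\in(\mathbb Z_q\setminus\{0\})^N$. Round each $z_i$ to a block $x_i\in\{0,1\}^b$, so that $x=(x_1,\dots,x_N)$ is uniform on $\{0,1\}^{bN}$. The *hint* is $v=(v_1,\dots,v_N)$, where
$$v_i=(\rho_i,c_i),\qquad c_i=z_i+\rho_iw_i.$$
The next lemma produces a label with a prescribed conditional mean given $x$, while looking only at $v$.

**Lemma 5.3** *Let $0<\Delta\le1$, $\ q\ge8N2^b/\Delta$, and $2^L>m^4$. Let $G:\{0,1\}^{bN}\to\mathbb R$ satisfy*
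$$|G|\le1-\Delta,\qquad\hat G(I)=0\ \text{ for }0<|I|<L,\qquad\|G-\mathbb EG\|_2\le\frac{\Delta^2}{100m^6}.$$
*Then there is a function $\Phi$ of the hint with $|\Phi|\le1$ and $\mathbb E[\Phi(v)\mid x]=G(x)$ for all $x$. It can be computed from $G$ and the distribution of $w$ with $q^{O(N)}$ arithmetic operations.*

*Proof.* Write $\mathcal K\Phi(x)=\mathbb E[\Phi(v)\mid x]$. The operator $\mathcal K$ does not increase the supremum norm.

Let $\kappa=2^b\lfloor q/2^b\rfloor/q$. Given $x$, the value $\psi(z_i)$ equals $x_i$ with probability $\kappa$ and $\bot$ otherwise, independently for all $i$. The bound on $q$ gives $\kappa^N\ge1-\Delta/8$, and hence $\kappa^{-N}\le1+\Delta/7\le2$.

Both $x$ and $v$ have $N$ independent uniform coordinates. Let $\mathbb E_i$ denote averaging over coordinate $i$, and let $x_{-i}$ and $v_{-i}$ denote the other coordinates. Each of $v_i$ and $x_i$ is independent of $(x_{-i},v_{-i})$. Therefore
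$$\mathbb E_i\mathcal K\Phi=\mathbb E[\Phi(v)\mid x_{-i}]=\mathbb E[\mathbb E_i\Phi\mid x_{-i}]=\mathcal K\,\mathbb E_i\Phi.$$
For a function $F$ of $x$ or of $v$ and a set $A\subseteq[N]$, define the Efron–Stein component
$$F^A=\prod_{i\in A}(1-\mathbb E_i)\prod_{i\notin A}\mathbb E_i\,F.$$
Then $F=\sum_AF^A$ and $(\mathcal K\Phi)^A=\mathcal K(\Phi^A)$. The component $F^A$ is a signed sum of the $2^{|A|}$ conditional expectations of $F$ given subsets of $A$. We will use that $\sum_A2^{|A|}=3^N\le m$.

Call $A$ *small* if $q^{|A|}\le m^4$, and *large* otherwise. Put $g=G-\mathbb EG$, so that $|g|\le2$. The blocks of a small set contain fewer than $L$ bits, because $2^{b|A|}\le m^4<2^L$. Hence $g^A=0$ for all small $A$.

*Step 1: the large values of $g$.* Let $\tau=\Delta/(12m^2)$ and $\mathcal B=\{x:|g(x)|>\tau\}$. By Chebyshev's inequality, the density $\beta$ of $\mathcal B$ satisfies
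$$\beta\le\frac{\|g\|_2^2}{\tau^2}\le\frac{144\,\Delta^2}{10^4\,m^8}.\tag{4}$$
Let $g_1$ equal $g$ on $\mathcal B$ and $0$ elsewhere, including on vectors that contain $\bot$.

Each $w'\in S$ defines a *candidate* $x^{w'}=(\psi(c_i-\rho_iw'_i))_{i\in[N]}$, which is a function of the hint. Put $\Phi_1(v)=\kappa^{-N}g(x^{w'})$ for the first $w'$, in some fixed order, with $x^{w'}\in\mathcal B$. If there is none, put $\Phi_1(v)=0$. Then $|\Phi_1|\le4$ and
$$|\mathbb EG+\Phi_1|\le1-\Delta+2(\kappa^{-N}-1)\le1-\tfrac23\Delta.\tag{5}$$

The true candidate is $x^w=\psi(z)$, and $\mathbb E[\kappa^{-N}g_1(x^w)\mid x]=g_1(x)$. Moreover, $\Phi_1(v)=\kappa^{-N}g_1(x^w)$ unless some $w'\ne w$ has its candidate in $\mathcal B$.

Condition on $(x,z,w)$, and let $w'\neq w$ agree with $w$ in exactly $r$ coordinates. In the other coordinates, the values
$$c_i-\rho_iw'_i=z_i+\rho_i(w_i-w'_i)$$
are independent and uniform on $\mathbb Z_q\setminus\{z_i\}$. By Lemma 5.2, the probability that $x^{w'}$ equals a given point of $\{0,1\}^{bN}$ is at most
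$$(2\cdot2^{-b})^{N-r}\le2^Nq^r2^{-bN}\le m^22^{-bN}.$$
So some false candidate lies in $\mathcal B$ with conditional probability at most $m^3\beta$. It follows that
$$\|\mathcal K\Phi_1-g\|_\infty\le\tau+8m^3\beta.$$

*Step 2: removing the small components.* Let $A$ be small, and condition on $(v_i)_{i\in A}$. The other coordinates of the hint are still uniform. Hence each candidate lies in $\mathcal B$ with probability at most $2^{b|A|}\beta\le m^4\beta$. The conditional expectation of $\Phi_1$ is thus at most $4m^5\beta$ in absolute value. Since subsets of small sets are small, the function
$$\Phi_2=\sum_{A\text{ small}}\Phi_1^A$$
satisfies $\|\Phi_2\|_\infty\le4m^6\beta$.

Let $g_2=g-\mathcal K(\Phi_1-\Phi_2)$ be the remaining error. Then $g_2^A=0$ for all small $A$. Since $m\ge3$,
$$\|g_2\|_\infty\le\tau+8m^3\beta+4m^6\beta\le\tau+5m^6\beta.$$

*Step 3: exact correction of the large components.* Let $\varphi$ be a nonconstant parity on $\{0,1\}^b$, extended by $\varphi(\bot)=0$. The values of $\varphi\circ\psi$ sum to zero over $\mathbb Z_q$. If $w_i\ne0$, then $c_i$ is uniform on $\mathbb Z_q\setminus\{z_i\}$. Consequently,
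$$\mathbb E[\varphi(\psi(c_i))\mid x,w]=\begin{cases}\kappa\,\varphi(x_i)&\text{if }w_i=0,\\[2pt]-\dfrac{\kappa}{q-1}\,\varphi(x_i)&\text{if }w_i\ne0.\end{cases}$$

The function $g_2^A$ is a linear combination of products of such parities, one for each block in $A$. Extend it by zero to arguments having $\bot$ in one of these blocks. Given $(x,w)$, the $c_i$ are independent, and $w$ is independent of $x$. Hence
$$\mathbb E\big[g_2^A(\psi(c_1),\dots,\psi(c_N))\mid x\big]=\theta_A\,g_2^A(x),\qquad\theta_A=\kappa^{|A|}\,\mathbb E\Big[\Big(\frac{-1}{q-1}\Big)^{\mathrm{wt}_A(w)}\Big],$$
where $\mathrm{wt}_A(w)$ counts the $i\in A$ with $w_i\ne0$.

Let $A$ be large. If $w\neq0$ has $r$ zero coordinates, then $q^r\le m$ by Lemma 5.2, since $0\in S$. Thus
$$(q-1)^{-\mathrm{wt}_A(w)}\le2^Nq^{\,r-|A|}\le m^{-2}.$$
The outcome $w=0$ has probability at least $1/m$. Therefore $\theta_A\ge\frac12(m^{-1}-m^{-2})\ge1/(4m)$. Put
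$$\Phi_3(v)=\sum_{A\text{ large}}\theta_A^{-1}\,g_2^A(\psi(c_1),\dots,\psi(c_N)).$$
Then $\mathcal K\Phi_3=g_2$ and $\|\Phi_3\|_\infty\le4m^2\|g_2\|_\infty$.

Finally, let $\Phi=\mathbb EG+\Phi_1-\Phi_2+\Phi_3$. By construction, $\mathcal K\Phi=G$. By (4),
$$\|\Phi_2\|_\infty+\|\Phi_3\|_\infty\le4m^2\tau+21m^8\beta\le\tfrac13\Delta+\tfrac13\Delta.$$
Together with (5), this gives $|\Phi|\le1$. All sums and expectations in the construction range over $q^{O(N)}$ outcomes. □

### 5.3 Recovering the Key

*Proof of Theorem 5.1.* Let $t=\log\log n$, and suppose that $h$ can be located in time $T$. Taking $c\le1$, we may assume $d\ge t^2$, since the bound is trivial otherwise. Implied constants depend only on $C,\alpha,p,\eta$.

*Parameters.* Put $\Delta=2\eta$, $\ \gamma=\max\{\gamma_a,1/2\}$, and $c_1=\alpha\log(1/\gamma)/200$. Let $N$ be the largest power of two not exceeding $c_1d/t$, and let $b=\lceil d/N\rceil=O(t)$.

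Let $Q$ be the least power of two exceeding both $8N2^b/\Delta$ and $\log n$. By Linnik's theorem [17], the least prime $q\equiv1\pmod Q$ is at most $Q^{O(1)}$. This prime satisfies
$$q\equiv1\pmod{2N},\qquad q\ge8N2^b/\Delta,\qquad\log q=\Theta(t).$$
Let $k=\ell=\lfloor\log(n/d)/\log q\rfloor$. Then $dq^k\le n$ and
$$\lambda=N\ell=\Theta(d\log n/t^2).$$
For large $n$, we have $\Omega(\log n)\le\lambda\le\log^2n$. Hence $q\le\lambda^{O(1)}$. Also, $q^N=2^{O(d)}=\mathrm{poly}(n)$.

We will use $r=N$ tables. Then $M=N\Lambda M_0\le\lambda^6$ for large $n$, and so $2NB+1\le\lambda^{10}\le2^{20t}$. It follows that
$$m\le2^{20tN}\le2^{20c_1d}\le\gamma^{-L/10}.$$
Thus $m^4<2^L$ and $m^6\gamma_a^L\le\gamma^{0.4L}=o(1)$. By (2), each $G_\xi$ satisfies the assumptions of Lemma 5.3, however its variables are placed among the $bN$ bits.

*Simulation.* Let $H_i\mathbf s=\mathbf s(\zeta_i)\in\mathbb Z_q^\ell$. Let $\omega_i\in R_q$ have value $1$ at $\zeta_i$ and $0$ at the other roots. Condition (3) holds with $\beta_i=\mathbf a(\zeta_i)$. Lemma 4.2 therefore gives uniform tables $z_i$ and, by evaluation at the roots, the values
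$$z_i(u_i)+w_i\qquad(i\in[N]).$$
Here $w$ is as in Lemma 5.2 and is independent of the tables.

Multiply the $i$-th table and the $i$-th value by a fresh uniform $\rho_i\ne0$. The new tables are uniform and independent of $(\rho,w)$. Round all their entries independently to $b$-bit strings. The strings at the positions $u_i$ and the hint are now distributed as in Section 5.2. All other strings are uniform and independent of these.

Assign the variables of $V$ to distinct pairs in $[N]\times[b]$. For a variable assigned to $(i,j)$, output bit $j$ of every rounded entry of table $i$. Draw a label with mean $\Phi(v)$, where $\Phi$ is obtained from $G_\xi$ by Lemma 5.3. This is a simulator for $G_\xi$ with running time $\mathrm{poly}(n)$. A variable assigned to table $i$ has the unknown vector $\mathbf s(\zeta_i)$.

*Key recovery.* Apply Lemma 4.3 $N$ times, assigning $i^*$ to each table in turn. With probability $1-o(1)$, we obtain all $\mathbf s(\zeta_i)$ and hence $\mathbf s$. The whole computation can be performed by a circuit of size $(Tn)^{O(1)}$. Hypothesis 2.1 gives
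$$Tn\ge2^{\Omega(\lambda)}=n^{\Omega(d/t^2)}.$$
□

Exponential hardness is needed only for the nearly tight exponent. If $d=\Theta(\log n)$, then $\lambda=(\log n)^{2-o(1)}$. So hardness $2^{\lambda^{1/2+\varepsilon}}$, for any fixed $\varepsilon>0$, already rules out polynomial time.

## 6 Lower Bounds—Arbitrary Leap

With more noise, the Fourier terms can be simulated one at a time. This removes the assumption on the leap and needs only the case $N=1$ of the hypothesis.

**Theorem 6.1** *Assume Hypothesis 2.1 for $N=1$. For every $C>0$ there is $c>0$ such that the following holds for all sufficiently large $n$. Let $h$ be any template with $d\le C\log n$ variables and leap $L$. Suppose that*
$$2\gamma_b\sum_{j=L}^d\binom dj(2\gamma_a)^j\le1.\tag{6}$$
*Then locating $h$ requires time at least $n^{\,cL/\log\log n-1}$.*

Either kind of noise suffices on its own. Condition (6) holds if $\gamma_b\le3^{-d}/2$. It also holds if $\gamma_a\le L/(17d)$, since then the $j$-th summand is at most $(2e/17)^j\le3^{-j}$.

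*Proof.* Let $t=\log\log n$, and suppose that $h$ can be located in time $T$. As before, we may assume $L\ge t$.

*Parameters.* Choose a prime $q$ between $(\log n)^{17}$ and $2(\log n)^{17}$. Put $N=1$, $\ k=\lfloor\log(n/d)/\log q\rfloor$, and
$$\lambda=\ell=Lk=\Theta(L\log n/t).$$
For large $n$, we have $\Omega(\log n)\le\lambda\le\log^2n$. With at most $d$ tables, $M\le\lambda^6$. So the error in Lemma 4.2 satisfies $|E|\le\lambda^8\le q/6$.

View the key as $L$ vectors $\mathbf s_0,\dots,\mathbf s_{L-1}\in\mathbb Z_q^k$. Assign distinct points $\zeta_i\in\mathbb Z_q$ to the variables $i\in V$, and define the shares
$$u_i=H_i\mathbf s=\sum_{j<L}\zeta_i^{\,j}\,\mathbf s_j.$$
Any $L$ shares determine the key linearly. Hence for every $I\subseteq V$ with $|I|\ge L$, the maps $(H_i)_{i\in I}$ satisfy (3) with all $\omega_i=1$.

*One Fourier term.* For such an $I$, Lemma 4.2 gives uniform tables $(z_i)_{i\in I}$ and the value $c_I=\sum_{i\in I}z_i(u_i)+E$. Draw bits and a label, conditionally independently, with
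$$\mathbb E\,(-1)^{x_i(u)}=\cos\frac{2\pi z_i(u)}q,\qquad\mathbb E\,y=\cos\frac{2\pi c_I}q.$$
For $i\notin I$, use fresh uniform bits. All bits are independent and uniform. Those other than $(x_i(u_i))_{i\in I}$ are jointly independent of these bits and $y$.

The label is uncorrelated with the parity of the bits $x_i(u_i)$ over any proper subset of $I$, because an omitted $z_i(u_i)$ makes $c_I$ uniform. For uniform $z\in\mathbb Z_q$, we have $\mathbb E[\exp(2\pi\mathrm iz/q)\cos(2\pi z/q)]=1/2$. So the correlation of $y$ with the full parity is
$$\vartheta_I=2^{-|I|}\,\mathbb E\cos(2\pi E/q)\ge2^{-|I|-1}.$$
This number can be computed, since the distribution of $E$ is known. We thus have a simulator for $\vartheta_I\chi_I$, and by negating the label, one for $-\vartheta_I\chi_I$. All these simulators use the same shares.

*Mixing the terms.* Fix $\xi$, and let $\mu=|\mathbb Eh_\xi|$. The function $h_\xi$ has $L^1$-distance $1-\mu$ from a constant. Hence $|\widehat{h_\xi}(I)|\le1-\mu$ for $I\ne\emptyset$. For $|I|\ge L$, put $P_I=|\widehat{G_\xi}(I)|/\vartheta_I$. By (6),
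$$\sum_IP_I\le(1-\mu)\cdot2\gamma_b\sum_{j=L}^d\binom dj(2\gamma_a)^j\le1-\mu.$$
With probability $P_I$, run the simulator for $I$ with the sign of $\widehat{G_\xi}(I)$. With the remaining probability $P_\emptyset\ge\mu\ge|\mathbb EG_\xi|$, output uniform bits and an independent label of mean $\mathbb EG_\xi/P_\emptyset$. By (2), this is a simulator for $G_\xi$. It runs in time $\mathrm{poly}(n)$.

*Key recovery.* Apply Lemma 4.3 $L$ times, with a different point $\zeta_{i^*}$ each time, and interpolate. This recovers $\mathbf s$ with probability $1-o(1)$ by a circuit of size $(Tn)^{O(1)}$. Therefore $Tn\ge2^{\Omega(\lambda)}=n^{\Omega(L/t)}$. □

For running times of the form studied in [4], we obtain a classification of all templates.

**Corollary 6.2** *Assume Hypothesis 2.1 for $N=1$. Let $(h_n)$ be any sequence of templates with $d=O(\log n)$ variables and leap $L=L(n)$. Consider exact learning at all noise rates in time $n^{e(n)}\cdot\mathrm{poly}(n,2^d,\gamma_a^{-d},\gamma_b^{-1})$. This is possible with $e(n)=L$, and it requires $e(n)\ge\Omega(L/\log\log n)-O(1)$.*

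*Proof.* The first claim is Proposition 3.2. For the second, take $\gamma_a=1$ and $\gamma_b=3^{-d}/2$. Then the polynomial factor is $n^{O(1)}$, and Lemma 3.4 and Theorem 6.1 apply. □

## 7 Conclusion

Under exponential hardness of circular Module-LWE, the leap determines the exponent of noise-tolerant learning for every junta with logarithmically many variables, up to a factor $O(\log\log n)$. For functions of linear leap, a nearly matching lower bound holds at all positive constant noise rates. For these functions, no algebraic structure can give a substantial advantage over the Fourier method once both kinds of noise are present.

Several questions remain open. We do not know whether circularity can be avoided, or whether hardness of sparse noisy parities alone gives the same classification. Our bounds say nothing about constant leap. Theorem 5.1 needs both kinds of noise and does not cover sublinear leap. Finally, the reductions are too coarse to decide whether the best constant in the exponent for the class of all $d$-juntas is the same with and without noise.

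## References

[1] E. Abbe, E. Boix-Adserà, and T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. In Proc. COLT 2023.

[2] B. Applebaum, B. Barak, and A. Wigderson. Public-key cryptography from different assumptions. In Proc. STOC 2010.

[3] B. Applebaum, D. Cash, C. Peikert, and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. In Proc. CRYPTO 2009.

[4] J. Arpe. Learning juntas in the presence of noise. ECCC Report No. 88, 2005.

[5] J. Black, P. Rogaway, and T. Shrimpton. Encryption-scheme security in the presence of key-dependent messages. In Proc. SAC 2002.

[6] F. Bourse, R. del Pino, M. Minelli, and H. Wee. FHE circuit privacy almost for free. In Proc. CRYPTO 2016.

[7] Z. Brakerski, C. Gentry, and V. Vaikuntanathan. (Leveled) fully homomorphic encryption without bootstrapping. In Proc. ITCS 2012.

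[8] Z. Brakerski and V. Vaikuntanathan. Efficient fully homomorphic encryption from (standard) LWE. In Proc. FOCS 2011.

[9] R.-D. Buhai, J.-T. Hsieh, A. Jain, and P. Kothari. The quasi-polynomial low-degree conjecture is false. arXiv:2505.17360, 2025.

[10] I. Chillotti, N. Gama, M. Georgieva, and M. Izabachène. TFHE: fast fully homomorphic encryption over the torus. *J. Cryptology*, 33, 2020.

[11] Y. Dodis, S. Halevi, R. Rothblum, and D. Wichs. Spooky encryption and its applications. In Proc. CRYPTO 2016.

[12] V. Feldman, P. Gopalan, S. Khot, and A. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM J. Comput.*, 39(2), 2009.

[13] M. Franklin and M. Yung. Communication complexity of secure computation. In Proc. STOC 1992.

[14] O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. In Proc. STOC 1989.

[15] J. Holmgren and A. Wein. Counterexamples to the low-degree conjecture. arXiv:2004.08454, 2020.

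[16] N. Joshi, T. Misiakiewicz, and N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622, 2024.

[17] Yu. V. Linnik. On the least prime in an arithmetic progression I, II. *Mat. Sbornik*, 15(57), 1944.

[18] D. Micciancio and V. Vaikuntanathan. SoK: Learning with errors, circular security, and fully homomorphic encryption. In Proc. PKC 2024.

[19] E. Mossel, R. O'Donnell, and R. Servedio. Learning functions of k relevant variables. *J. Comput. System Sci.*, 69(3), 2004.

[20] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 56(6), 2009.

[21] N. Smart and F. Vercauteren. Fully homomorphic SIMD operations. *Des. Codes Cryptogr.*, 71, 2014.

[22] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 62(2), 2015.

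[23] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
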